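# A short proof that the Christmas tree algorithm generates every junction tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Christmas tree algorithm of Olsson, Pavlenko and Rios grows a random junction tree by inserting the vertices of a decomposable graph in a fixed order. We give a short, self-contained proof of their theorem that, for tuning parameters in $(0,1)$, its possible outputs are exactly the junction trees. A step of the algorithm and a step of its reverse pass through the same kind of intermediate tree, and both are governed by the same three conditions on adjacent nested sets. Correctness in both directions and full support therefore follow from one argument. The description also shows that at most two runs with a non-empty selected subtree contribute to any transition probability.

## 1. Introduction

Structure learning in graphical models requires methods for moving among decomposable graphs, and junction trees are a convenient state space for such moves. Green and Thomas [2013] run a Markov chain on the junction trees over a fixed vertex set. The *Christmas tree algorithm* (CTA) of Olsson, Pavlenko and Rios [2018], hereafter OPR, instead adds one vertex per step. Its use as a sequential Monte Carlo proposal rests on their theorem that it produces only junction trees and can produce all of them.

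OPR prove correctness twice, once for the algorithm and once for its reverse, each time by following paths through the modified tree. Their forward proof also appeals to results of Thomas and Green on relocating links. They then obtain full support by induction, undoing a reversed step by suitable forward draws. The admissibility of these draws and the maximality of the resulting cliques are left implicit. This comparison, and our references to their numbering, concern the early version of OPR. A revised version calls the two algorithms the junction-tree expander and collapser.

We keep the algorithms and the final induction of OPR, and replace the separate verifications by one observation. If the insertion of the new vertex is postponed to the end of a step, the rest of the step only splits nodes, and the reversed step contracts them again. The junction property is then preserved for an elementary reason, and it remains to see where a node can be contained in a neighbor. There are three such places. In either direction, the input being a junction tree excludes two of them, and the rules of the algorithm exclude the third.

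The tools are standard and are proved here in full. The representation of decomposable graphs by subtrees goes back to Buneman [1974] and Gavril [1974]. Our Lemma 1 appears in Ekim et al. [2019, Observation 1 and Proposition 1], who also prove full support for a different generator. Elmasri [2022] works with trees having non-maximal nodes and reduces them by contraction. His Proposition 5.1 uses the same cancellation as our Lemma 2. The count in that lemma is familiar from the maximum-weight spanning tree characterization of junction trees, see Blair and Peyton [1993]. Our contribution is the common description of the two algorithms in Theorem 2.

Section 2 fixes notation. Section 3 states the algorithms and the main theorem, Section 4 introduces the intermediate tree, and Section 5 applies it to the transition probabilities. All proofs are in Appendix A.

## 2. Preliminaries

**Set trees and notation.** Write $[m]=\{1,\dots,m\}$, where $m\ge 1$. A *set tree on* $[m]$ is a finite tree whose nodes are labeled by sets with union $[m]$. Labels may be empty or repeated, and we use one letter for a node and its label. The edges of the tree are called *links*, and the *separator* of a link $ab$ is $a\cap b$. The graph $g(T)$ of a set tree $T$ has vertex set $[m]$, two vertices being adjacent when some node contains both.

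**Definition 1 (Junction tree).** A set tree is *coherent* if, for each vertex $x$, the nodes containing $x$ induce a subtree. Equivalently, $a\cap b$ is contained in every node on the path from $a$ to $b$. A coherent set tree $T$ is a *junction tree* if its labels are the maximal cliques of $g(T)$, each occurring once.

The set of junction trees on $[m]$ is denoted by $\mathcal T_m$. A graph is *decomposable* if it is the graph of a junction tree.

**Definition 2 (Inclusion and contraction).** An *inclusion* is an ordered pair $(a,b)$ of adjacent nodes with $a\subseteq b$. It *starts* at $a$. Let $H$ be a set of inclusions in a set tree $W$, no two sharing a node. The tree $W/H$ is obtained by contracting each $(d,c)\in H$ to a single node labeled $c$.

A node outside a subtree $D$ has at most one neighbor in $D$. Hence inclusions that start at distinct nodes of $D$ and end outside $D$ never share a node.

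## 3. Expansion and collapse of junction trees

Throughout, $\alpha,\beta\in(0,1)$, and $v=m+1$ is the vertex being added or removed.

### 3.1. Drawing the subtree

A step from $T\in\mathcal T_m$ begins with a random subtree $S$, which is empty with probability $1-\beta$. Otherwise $S$ grows from a uniformly chosen root: each unexamined neighbor of an accepted node is accepted with probability $\alpha$. A given non-empty $S$ thus has probability

$$\sigma(S)=\beta\,\frac{|S|}{|T|}\,\alpha^{|S|-1}(1-\alpha)^{w(S)}>0,$$

where $|\cdot|$ counts nodes and $w(S)$ is the number of links with exactly one end in $S$.

### 3.2. The forward algorithm

**Algorithm 1 (Expansion).** Given $T\in\mathcal T_m$, draw $S$. If $S$ is empty, add the node $\{v\}$, delete all links with empty separator, and join the resulting forest into a tree uniformly at random. Otherwise proceed as follows, with all separators taken in $T$.

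- **E1.** For each $c\in S$, draw a set $d_c\subseteq c$ such that
$$c\cap c'\subsetneq d_c\quad\text{for every neighbor } c' \text{ of } c \text{ in } S. \tag{1}$$
- **E2.** If $d_c=c$, let $d_c$ denote the node $c$ itself. Otherwise insert a new node $d_c$ adjacent to $c$, and move the links of $S$ at $c$ over to $d_c$. Among the other links of $T$ at $c$ whose separators lie in $d_c$, move a uniformly random subset to $d_c$ as well.
- **E3.** Add $v$ to every node $d_c$.

The draw in E1 is made as follows. Let $z_c$ be the union of the separators in (1), empty if $S=\{c\}$, and put $d_c=z_c\cup q_c$ with $q_c\subseteq c\setminus z_c$. If $z_c$ is not itself one of these separators, $q_c$ is a uniform subset. If it is, $q_c$ consists of a uniform element together with a uniform subset of the remaining elements. The resulting law $\pi_c$ of $d_c$ is positive on exactly the subsets of $c$ satisfying (1).

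This is Algorithm 2 of OPR with the insertion of $v$ postponed. Step E1 makes the draws of their lines 10–17, and E2–E3 build the tree of their lines 18–32. For non-empty $S$, we call the choice of $S$, of the sets $d_c$ and of the moved links a *run*. Every run has positive probability.

Let $K_m(T,U)$ be the probability that Algorithm 1 turns $T$ into $U$. The CTA starts from the tree $T_1$ with the single node $\{1\}$ and draws $T_{m+1}$ from $K_m(T_m,\cdot)$.

### 3.3. The reversed algorithm

The following is Algorithm 3 of OPR.

**Algorithm 2 (Collapse).** Let $U\in\mathcal T_{m+1}$. If $\{v\}$ is a node, delete it and join the remaining forest into a tree at random. Otherwise proceed as follows.

- **C1.** Let $D$ be the subtree of nodes containing $v$. Erase $v$ from them, and call the resulting set tree $W$.
- **C2.** For each $d\in D$ that has a neighbor $c\notin D$ with $d\subseteq c$, choose one such neighbor uniformly. Let $H$ be the set of chosen pairs $(d,c)$, and return $W/H$.

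The main theorem combines Theorems 2, 5 and 3 of OPR.

**Theorem 1.** *Let $\alpha,\beta\in(0,1)$ and $m\ge1$.*

*I) Every expansion $U$ of a tree $T\in\mathcal T_m$ belongs to $\mathcal T_{m+1}$, and $g(T)=g(U)-v$.*

*II) Every collapse $T$ of a tree $U\in\mathcal T_{m+1}$ belongs to $\mathcal T_m$, and satisfies $g(T)=g(U)-v$ and $K_m(T,U)>0$.*

*III) The law of $T_m$ has support exactly $\mathcal T_m$. In particular, every decomposable graph on $[m]$ is generated with positive probability.*

## 4. The intermediate tree

We now describe the tree that is present after E2, or after C1.

**Definition 3 (Decorated tree).** A *decorated tree* $(W,D,H)$ consists of a coherent set tree $W$ on $[m]$, a non-empty subtree $D$, and a set $H$ of inclusions $(d,c)$ with $d\in D$, $c\notin D$ and $d\subsetneq c$, at most one starting at each $d$. The members of $H$ are *hooks*, and a node at which a hook starts is *hooked*. We write $W^+$ for the tree obtained by adding $v$ to every node of $D$.

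**Definition 4 (Bridge).** A decorated tree is a *bridge from $W/H$ to $W^+$* if

- **(a)** no inclusion of $W$ starts outside $D$;
- **(b)** no inclusion of $W$ has both nodes in $D$;
- **(c)** no inclusion of $W$ starts at an unhooked node of $D$.

The proof consists in checking the following table.

| Direction | The input is a junction tree | The algorithm's rule | The output is a junction tree |
|---|---|---|---|
| Expansion, $W/H\to W^+$ | (a), (c) | (b) | (a), (b) |
| Collapse, $W^+\to W/H$ | (a), (b) | (c) | (a), (c) |

In each row, the input and the rule together amount to (a)–(c). The two algorithms therefore choose among the same objects.

**Theorem 2.** *I) Let $T\in\mathcal T_m$. To a run from $T$ associate the tree $W$ obtained after E2, the subtree $D=\{d_c:c\in S\}$, and $H=\{(d_c,c):d_c\ne c\}$. This is a bijection between the runs from $T$ and the bridges from $T$, and the output of the run is $W^+$.*

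*II) Let $U\in\mathcal T_{m+1}$. The triples $(W,D,H)$ that C1–C2 can produce from $U$ are exactly the bridges to $U$.*

**Example 1.** Let $T$ be the path $\{1,2\},\{2,3,4\},\{3,5\}$, and let $S$ consist of its first two nodes. Draw the sets $\{1,2\}$ and $\{2,3\}$, and move the link leading to $\{3,5\}$. Then $W$ is the path $\{1,2\},\{2,3\},\{3,5\}$, with $\{2,3,4\}$ hooked to the middle node. The hook is the only inclusion. Contracting it restores $T$, while adding the vertex $6$ to $\{1,2\}$ and $\{2,3\}$ gives a tree in $\mathcal T_6$.

## 5. Application to the transition probabilities

All bridges to $U$ have the same $W$ and $D$, so they can differ only in their hooks. This leads to the following count.

**Theorem 3.** *Suppose that some run, with non-empty $S$, leads from $T\in\mathcal T_m$ to $U$. If $v$ lies in a single node $d\cup\{v\}$ of $U$, this node has exactly two neighbors $c,c'$, and both contain $d$, then there are exactly two such runs, with $S=\{c\}$ and $S=\{c'\}$. Otherwise the run is unique.*

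Multiplying the probabilities of the draws gives

$$K_m(T,U)=(1-\beta)\,\varepsilon(T,U)+\sum_{\text{runs from }T\text{ to }U}\sigma(S)\prod_{c\in S}\pi_c(d_c)\,2^{-k_c},$$

where the sum has at most two terms. Here $k_c$ is the number of links at $c$ whose move in E2 is optional, with $k_c=0$ if $d_c=c$. The law $\varepsilon(T,\cdot)$ is uniform on the trees obtainable with empty $S$.

If $\{v\}$ is not a node of $U$, the first term vanishes and Theorem 3 gives Theorem 4 of OPR. If $\{v\}$ is a node, the empty subtree has to be counted separately. For instance, the path $\{1\},\{3\},\{2\}$ arises from the path $\{1\},\{2\}$ through the empty subtree, and also through either one-node subtree with $d_c=\emptyset$.

## 6. Summary

Apart from the case of an isolated vertex, a step of the CTA splits nodes and then inserts a vertex, while the reversed step erases the vertex and then contracts. Both steps amount to choosing a bridge. This one fact gives their correctness and their reversibility, and hence full support for $\alpha,\beta\in(0,1)$.

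## Appendix A.

**Lemma 1.** *A coherent set tree is a junction tree if and only if it has no inclusion.*

*Proof.* Distinct maximal cliques are not nested, which gives necessity. Suppose that $T$ is coherent and has no inclusion. If $a\subseteq b$ for distinct nodes, then the node following $a$ on the path to $b$ contains $a$, which is an inclusion. So the labels are pairwise incomparable complete sets of $g(T)$, and it suffices to show that every non-empty complete set $Q$ lies in a label.

Root $T$, and let $t_x$ be the node nearest the root that contains $x$. Choose $x\in Q$ with $t_x$ deepest. For $y\in Q$, take a node containing both $x$ and $y$. The path from this node to the root reaches $t_x$ no later than $t_y$, so $y\in t_x$ by coherence. Thus $Q\subseteq t_x$. ∎

For $W$ and $H$ as in Definition 2, let $\bar a\supseteq a$ denote the image of a node $a$ in $W/H$. Call $H$ *faithful* if $\bar a\cap\bar b=a\cap b$ for every uncontracted link $ab$.

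**Lemma 2.** *The tree $W$ is coherent if and only if $H$ is faithful and $W/H$ is coherent.*

*Proof.* Let $ab$ be an uncontracted link. The path in $W$ between the nodes that supply the labels $\bar a$ and $\bar b$ contains $a$ and $b$. If $W$ is coherent, this gives $\bar a\cap\bar b\subseteq a\cap b$, so $H$ is faithful.

Now assume that $H$ is faithful. The nodes containing a vertex $x$ induce a forest, whose number of components is

$$\#\{\text{nodes containing }x\}-\#\{\text{links whose separator contains }x\}.$$

For each $(d,c)\in H$, contraction removes one node with label $d$ and one link with separator $d$. All other labels and separators are kept. The number of components is therefore the same in $W$ and $W/H$, so one is coherent exactly when the other is. ∎

**Lemma 3.** *Every decorated tree satisfies $g(W/H)=g(W^+)-v$, and*

$$W^+\in\mathcal T_{m+1}\iff\text{(a) and (b)},\qquad W/H\in\mathcal T_m\iff\text{(a) and (c)}.$$

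*Proof.* Both graphs equal $g(W)$. The tree $W^+$ is coherent because $D$ is a subtree, and $W/H$ is coherent by Lemma 2. By Lemma 1, we need only find their inclusions.

Adding $v$ creates no inclusion, and destroys exactly those that start in $D$ and end outside $D$. This gives the first equivalence.

For an uncontracted link $ab$, faithfulness gives

$$\bar a\subseteq\bar b\iff \bar a=a\cap b\iff \bar a=a\ \text{ and }\ a\subseteq b.$$

Since hooks are strict inclusions, the labels $\bar a$ and $a$ agree exactly when $a$ is unhooked, and a contracted link carries no inclusion other than its hook. So the inclusions of $W/H$ correspond to those of $W$ that start at unhooked nodes. This gives the second equivalence. ∎

*Proof of Theorem 2.* I) Call a *splitting* of $T$ any choice of a non-empty subtree $S$, sets $d_c\subseteq c$ and moved links as in E1–E2, but without the conditions on separators. Its triple satisfies $W/H=T$. Conversely, each decorated tree with $W/H=T$ comes from exactly one splitting: $S$ is the image of $D$, the node $d_c$ is the node of $D$ with image $c$, and the moved links are the uncontracted links at hooked nodes. We must show that a splitting is a run exactly when its triple is a bridge.

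A link of $T$ keeps its separator in $W$ exactly when that separator lies in both of its new ends. Hence $H$ is faithful exactly when the conditions of E1–E2 hold with $\subseteq$ in place of $\subsetneq$ in (1). As $T$ is coherent, Lemma 2 shows that this is equivalent to coherence of $W$, that is, to the triple being a decorated tree. In that case (a) and (c) hold by Lemma 3. Finally, the link $d_cd_{c'}$ has separator $c\cap c'$, so strictness in (1) is precisely (b).

II) The equation $W^+=U$ forces $W$ and $D$ to be as in C1, and this $W$ is coherent. A pair $(d,c)$ chosen in C2 has $d\ne c$, since otherwise $c\subseteq d\cup\{v\}$ in $U$. So C2 yields decorated trees. Every decorated tree with $W^+=U$ satisfies (a) and (b) by Lemma 3. By (b), all inclusions starting in $D$ end outside $D$. The rule of C2, to choose a hook wherever one is available, is therefore precisely (c). ∎

*Proof of Theorem 1.* Suppose first that the step uses E1–E3 or C1–C2. By Theorem 2 it passes through a bridge from $T$ to $U$. By Lemma 3, both are junction trees and $g(T)=g(U)-v$. By Theorem 2(I), the bridge corresponds to a run from $T$, so $K_m(T,U)>0$.

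In the remaining case, the node $\{v\}$ is added or removed, no other node contains $v$, and only links with empty separator are deleted. For each $x\in[m]$, the subtree of nodes containing $x$ is untouched. The output is thus coherent, and its nodes are the maximal cliques of the graph with the isolated vertex $v$ added or removed. Moreover, $T$ and $U$ have the same links with non-empty separator, namely the links of these subtrees. So $U$ can be formed from $T$ with empty $S$, and again $K_m(T,U)>0$. This proves I and II.

Part III follows by induction from $\mathcal T_1=\{T_1\}$. If the law of $T_m$ has support $\mathcal T_m$, then $T_{m+1}\in\mathcal T_{m+1}$ by I. By II, each $U\in\mathcal T_{m+1}$ is reached with positive probability from any of its collapses. ∎

**Remark.** The proof uses only the support of $\pi_c$, so it also covers the uniform draws in the revised version of OPR. Theorem 1 remains true if $d_c=\emptyset$ is forbidden, because this choice creates the node $\{v\}$, and trees with that node were reached through empty $S$. The proof also allows the collapse to cut further links with empty separator when it removes $\{v\}$.

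*Proof of Theorem 3.* By Theorem 2 we may count bridges from $T$ to $U$. Suppose that $(W,D,H)$ and $(W,D,H')$ are two of them. By (c), the hooked nodes of either are exactly the nodes of $D$ at which an inclusion starts. So some $d$ has hooks $(d,c)\in H$ and $(d,c')\in H'$ with $c\ne c'$. Let $B$ and $B'$ be the components of $W-d$ containing $c$ and $c'$. Neither meets $D$, since $D$ is connected and contains $d$ but neither $c$ nor $c'$.

Both contractions make $cc'$ a link of $T$. Delete it. From $T=W/H$ we see that the component of $c'$ is $B'$, and from $T=W/H'$ that the component of $c$ is $B$. Hence $|T|=|B|+|B'|$. A third component of $W-d$ would contribute a further node to $W/H$, so none exists. Thus $D=\{d\}$, and $c,c'$ are the only neighbors of $d$. This is the configuration in the statement.

Conversely, in that configuration there are exactly two bridges to $U$, with hooks $(d,c)$ and $(d,c')$. Either contraction replaces the path $c,d,c'$ by the link $cc'$, so both are bridges from $T$. The corresponding subtrees are $\{c\}$ and $\{c'\}$. ∎
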